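# Higher-order probability derivatives for degenerate polyhedra and applications in network design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(\vartheta)\subseteq\mathbb R^s$ be a polyhedron whose inequalities depend on a parameter, and let $\xi$ be a random vector with density $g$. For compact polyhedra with interior points, Pflug and Weisshaupt wrote the first directional derivative of $\mathbb P\{\xi\in P(\vartheta)\}$ as a surface integral. We obtain the one-sided Taylor expansion of any order $k$, with no rank condition and no interior point. Its coefficients are integrals over limits of faces of codimension at most $k$, and they have unbiased estimators for normal $\xi$. We assume that the data have expansions of order $k$, that no inequality reduces to $0\le0$, and that $g\in C^{k-1}$. A decay condition on $g$ is added unless the polyhedron is nonempty and compact. For analytic data, the probability becomes piecewise $C^k$ after a blow-up of the parameter space. For compact polyhedra with interior points and $g\in C^1$, we give an explicit second-order expansion that is uniform in the perturbation. At third order such uniformity fails.

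## 1 Introduction

The reliability of a network, a reservoir system or a portfolio is often the probability that a random vector satisfies finitely many linear inequalities. First derivatives of this probability give search directions. Higher derivatives give local models and control the bias of difference quotients. We study them at parameters where the inequality system is degenerate.

For $\vartheta$ in an open set $\Theta\subseteq\mathbb R^d$ and $i\in I=\{1,\dots,m\}$, let $U_i(\vartheta)=(\mathbf a_i(\vartheta),b_i(\vartheta))\in\mathbb R^{s+1}$ and $u_i(\vartheta,x)=b_i(\vartheta)-\langle\mathbf a_i(\vartheta),x\rangle$. Put

$$P(\vartheta)=\{x:u_i(\vartheta,x)\ge0,\ i\in I\},\qquad p(\vartheta)=\int_{P(\vartheta)}g(x)\,dx.\tag{1}$$

Suppose that the $U_i$ are differentiable, $\mathbf a_i(\vartheta)\neq0$, $g$ is continuous, and $P(\vartheta)$ is compact with interior points. The main theorem of Pflug and Weisshaupt [16] then gives the derivative from the right in direction $\tau$:

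$$D_\tau p(\vartheta)=\sum_{F\text{ facet}}\int_F g\,\min_{i\in I_F}f_i,\qquad f_i(x)=\frac{D_\tau b_i(\vartheta)-\langle D_\tau\mathbf a_i(\vartheta),x\rangle}{\|\mathbf a_i(\vartheta)\|}.\tag{2}$$

Here $I_F$ is the set of indices $i$ for which $u_i$ vanishes on $F$. The formula allows hyperplanes to coincide.

Surface formulas go back to Raik [17] and Uryasev [20]; see also the transformation method of Marti [15]. Later first-order results cover nonlinear and set-valued constraints [22], [4], [24] and general convex bodies [13]. Sufficient conditions for Lipschitz gradients and for second derivatives are given in [21] and [23]. The closest higher-order results concern normal distributions. Henrion and Römisch [6] and Henrion and Möller [5] treat systems with linearly independent active normals. Koyama [12] expresses derivatives by face integrals for polyhedra in general position. These higher-order results do not reach the degenerate points covered by (2).

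For fixed normals, the volume of a polytope is piecewise polynomial in the right hand sides; see e.g. [2]. For general subanalytic families, volumes may involve fractional powers and logarithms [3].

We extend (2) to every order, with moving normals and without any nondegeneracy assumption. We know of no earlier formula beyond first order in this generality. Several ingredients are borrowed. Lemma 3 is a form of the classical transport theorem (see e.g. [18]). The stabilization of faces for small parameters is familiar from Jeroslow's asymptotic linear programming [9]. The observation that an orthogonal projection cannot have a pole comes from Rellich's perturbation theory [10, Ch. II], which Kurdyka and Paunescu [14] extended to several parameters by blowing up.

Section 2 describes a degenerate network. Section 3 states the results, and section 4 applies them to that network. Sections 5 to 7 contain the proofs. Section 8 examines the assumptions, and section 9 treats adaptive routing and discontinuous densities. Elementary estimates are deferred to the Appendix.

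We write $\mathbb B$ for the closed unit ball. Faces are nonempty, and a ridge is a face of codimension two. An integral over a face is taken with respect to Lebesgue measure on its affine hull, which is counting measure for a vertex.

## 2 A motivating example

Two nodes are joined by two parallel links. They serve independent normal demands $\xi_1,\xi_2$ with mean $m_0$ and variance 2. The first link carries the fraction $(1+t)/2$ of $\xi_1$ and the fraction $(1-t)/2$ of $\xi_2$, and the second link carries the rest. The capacities are $m_0+b\pm t^2$, so their sum is fixed. In the standard normal coordinates $x_1=(\xi_1-\xi_2)/2$ and $x_2=(\xi_1+\xi_2)/2-m_0$, the demand can be served on

$$P(t)=\{x:\ x_2+tx_1\le b+t^2,\ \ x_2-tx_1\le b-t^2\}.\tag{3}$$

At the symmetric design $t=0$ the two inequalities coincide. For $t>0$ there is a vertex $(t,b)$, and the mixed second derivative of the reliability with respect to the two capacities is $g(t,b)/(2t)$. Thus the usual higher-order formulas have unbounded terms as $t\downarrow0$.

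The vertex itself moves with bounded speed. This suggests writing all derivatives in terms of the motion of the faces.

## 3 The main theorem and the algorithm

Fix $\vartheta$ and $\tau$, and write $U_i(t)$, $P(t)$, $p(t)$ for the values at $\vartheta+t\tau$.

**Definition 1.** The function $p$ has an *expansion of order $k$* if there are numbers $D^r_\tau p(\vartheta)$, its directional Peano derivatives, such that

$$p(t)=p(0)+\sum_{r=1}^kD^r_\tau p(\vartheta)\frac{t^r}{r!}+o(t^k)\qquad(t\downarrow0).$$

**Condition $(T_k)$.** We have $g\in C^{k-1}(\mathbb R^s)$, and $\partial^\alpha g(x)=o(\|x\|^{-s-k-|\alpha|})$ as $\|x\|\to\infty$ for all $|\alpha|\le k-1$.

Normal densities satisfy $(T_k)$ for every $k$. Student densities satisfy it if they have more than $k$ degrees of freedom. Unless stated otherwise, $g$ need not be nonnegative or normalized.

Suppose first that the $U_i(t)$ are real analytic at $t=0$. We show in section 5 that the labels $I_F$ and the dimensions of the faces of $P(t)$ are the same for all small $t>0$. We may therefore follow a face $F=F(t)$. Let $L_F(t)$ be its affine hull, and let

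$$\pi_F(t,x)=z_F(t)+\Pi_F(t)x$$

be the orthogonal projection onto $L_F(t)$. If $F$ is a facet of a face $E$, let $n_{EF}(t)$ be the outer unit normal of $E$ along $F$ within $L_E(t)$. Define

$$w_F=\partial_t\pi_F,\qquad \mathcal D_F=\partial_t+\langle w_F,\nabla_x\rangle,\qquad v_{EF}=\langle w_F,n_{EF}\rangle.\tag{4}$$

If $P(t)$ has interior points for small $t>0$, set $G_{F,1}=v_{PF}\,g$ for its facets and $G_{F,1}=0$ for its other proper faces. Continue by

$$G_{F,r+1}=\mathcal D_FG_{F,r}+\sum_Ev_{EF}\,G_{E,r},\tag{5}$$

where $E$ runs over the proper faces that have $F$ as a facet.

Call $F$ *finite* if $z_F(t)$ stays bounded as $t\downarrow0$. For finite faces, $\pi_F$ and $G_{F,r}$ will be shown to extend to $t=0$, where $\pi_F$ projects onto a flat $L_F(0)$ of unchanged dimension. The *limit face* is

$$F^0=\{x\in L_F(0):\pi_F(t,x)\in P(t)\text{ for all small }t>0\}.$$

It lies in $P(0)$ but need not be a face of $P(0)$. Integrals over $F^0$ refer to Lebesgue measure on $L_F(0)$.

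**Main Theorem.** *Let $k\ge1$ and let $g$ satisfy $(T_k)$.*

*(i) Let the $U_i(t)$ be analytic at $0$. Then $p$ is of class $C^k$ on some interval $(0,\epsilon)$, the limit $p(0+)$ exists, and for $1\le r\le k$*

$$\lim_{t\downarrow0}p^{(r)}(t)=\sum_{\substack{F\text{ finite}\\1\le\operatorname{codim}F\le r}}\ \int_{F^0}G_{F,r}(0,\cdot).\tag{6}$$

*The sum is read as zero if $P(t)$ has no interior points for small $t>0$.*

*(ii) Suppose only that $U_i(t)=\hat U_i(t)+o(t^k)$ as $t\downarrow0$, where the $\hat U_i$ are polynomials and $\hat U_i(0)=U_i(0)\ne0$. Then $p$ has an expansion of order $k$, and $D^r_\tau p(\vartheta)$ is the right hand side of (6), formed with the $\hat U_i$.*

*(iii) If $P(\vartheta)$ is nonempty and compact, (i) and (ii) hold for every $g\in C^{k-1}$, without the decay condition.*

The setting of [16] is contained in the case $k=1$. There $G_{F,1}(0,\cdot)=gf_i$ on $F^0$ for $i\in I_F$, and the limit faces select the minimum in (2).

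Formula (6) has at most $\sum_{j\le r}\binom mj$ terms. For fixed $r$ this is polynomial in $m$, however many vertices there are. For normal $\xi$ it leads to the following procedure.

**Algorithm** (estimate of $D^r_\tau p(\vartheta)$)

- Transform $\xi$ to a standard normal vector, with density $g$. Replace the $U_i$ by the $\hat U_i$.
- List the finite faces of codimension $1,\dots,r$ by asymptotic linear programming [9].
- Compute the polynomials $q_F=G_{F,r}(0,\cdot)/g$ from (5).
- Draw a standard normal $X\in\mathbb R^s$ and put $x_F=\pi_F(0,X)$.
- Decide whether $x_F\in F^0$ from the leading Taylor coefficients of $t\mapsto u_i(t,\pi_F(t,x_F))$.
- Return
$$\sum_F(2\pi)^{-\operatorname{codim}F/2}\,e^{-\|z_F(0)\|^2/2}\,\mathbf 1_{F^0}(x_F)\,q_F(x_F).$$

The density of $x_F$ on $L_F(0)$ is $(2\pi)^{\operatorname{codim}F/2}e^{\|z_F(0)\|^2/2}g$. Hence the estimate is unbiased by (6), and all its moments are finite. The device of projecting a single sample is taken from Algorithm 3 of [16].

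The next result describes $p$ on a whole neighbourhood.

**Theorem 1.** *Let the $U_i$ be analytic near $\vartheta$, with $U_i(\vartheta)\neq0$. There are finitely many analytic maps $\sigma_l:[0,1]^d\to\Theta$, depending only on the $U_i$, whose images cover a neighbourhood of $\vartheta$ and which have the following property. For every $k$ and every $g$ satisfying $(T_k)$, each $p\circ\sigma_l$ is of class $C^k$ on the closed cube.*

At second order the faces of the unperturbed polyhedron suffice. Let $P=P(\vartheta)$ be compact with interior points, and let all $\mathbf a_i\ne0$. Let $\mathcal H$ be the set of distinct hyperplanes $\{u_i=0\}$ that meet $P$. For $H\in\mathcal H$, let $n_H$ be the outer unit normal and $I_H$ the set of indices that define $H$.

Consider arbitrary new coefficients $U_i'=(\mathbf a_i',b_i')$, with polyhedron $P'$, and put

$$\delta=\max_i\|U_i'-U_i\|,\qquad h_H(x)=\min_{i\in I_H}\frac{b_i'-\langle\mathbf a_i',x\rangle}{\langle\mathbf a_i',n_H\rangle}\quad(x\in H).$$

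A facet used as a subscript stands for its hyperplane.

A ridge $R$ lies in two facets. Their normals $n_1,n_2$ span a plane $N_R$ and enclose an angle $\psi\in(0,\pi)$. For $c=(c_H)_{H\supseteq R}$, where $c_1,c_2$ belong to the two facets, put

$$\omega_R(c)=\frac{2c_1c_2-(c_1^2+c_2^2)\cos\psi}{2\sin\psi}-\operatorname{area}Z_R(c),\tag{7}$$

$$Z_R(c)=\{z\in N_R:\langle n_1,z\rangle\le c_1,\ \langle n_2,z\rangle\le c_2,\ \langle n_H,z\rangle>c_H\text{ for some }H\supseteq R\}.$$

Every further $n_H$ is a combination of $n_1,n_2$ with positive coefficients, so $Z_R(c)$ is bounded. The function $\omega_R$ is continuous and positively homogeneous of degree two. Its first term is classical in the theory of mixed volumes [19, §5.1]. The second accounts for redundant inequalities.

**Theorem 2.** *For such $P$ and $g\in C^1$, uniformly as $\delta\to0$,*

$$\int_{P'}g=\int_Pg+\sum_{F\text{ facet}}\int_F\Big(g\,h_F+\tfrac12h_F^2\langle\nabla g,n_F\rangle\Big)+\sum_{R\text{ ridge}}\int_Rg\,\omega_R(h)+o(\delta^2).\tag{8}$$

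**Corollary.** *Suppose in addition that the $U_i(t)$ have expansions of order two. With $f_i$ as in (2), put*

$$k_i(x)=\frac{D^2_\tau b_i-\langle D^2_\tau\mathbf a_i,x\rangle-2f_i(x)\langle D_\tau\mathbf a_i,n_H\rangle}{\|\mathbf a_i\|}\qquad(i\in I_H).$$

*Let $f_H=\min_{i\in I_H}f_i$, and let $k_H(x)$ be the least $k_i(x)$ among the indices that attain this minimum at $x$. Then*

$$D^2_\tau p(\vartheta)=\sum_{F\text{ facet}}\int_F\big(g\,k_F+f_F^2\langle\nabla g,n_F\rangle\big)+2\sum_{R\text{ ridge}}\int_Rg\,\omega_R(f).$$

Finally, the Main Theorem does not survive the addition of a nonpolyhedral convex body as a constraint.

**Theorem 3.** *Let $K\subseteq\mathbb R^s$ be a convex body and let $g\in C^{s-1}$ be positive. Then $K$ is a polytope if and only if*

$$t\mapsto\int_{K\cap\{Ax\le b+tc\}}g$$

*has an expansion of order $s$ for all vectors $b,c$ and all matrices $A$ with nonzero rows.*

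## 4 A worked example

For $t>0$ the set (3) has two facets $F_\pm$ and the vertex $V=(t,b)$. Up to endpoints, the limit facets are the half-lines $\{\pm x_1>0,\ x_2=b\}$. The limit vertex is $(0,b)$.

The operator $\mathcal D_F$ differentiates along curves that stay in $L_F(t)$, so only values on $L_F(t)$ matter. There we have

$$w_{F_\pm}=\frac{\pm(2t-x_1)}{1+t^2}\,(\pm t,1),\qquad w_V=(1,0),\qquad v_{F_\pm V}=\frac{\mp1}{\sqrt{1+t^2}}.$$

Recursion (5) gives Table 1.

| $r$ | $G_{F_\pm,r}(0,\cdot)$ | $G_{V,r}(0,\cdot)$ |
|---|---|---|
| 1 | $\mp x_1g$ | $0$ |
| 2 | $x_1^2\partial_2g\pm2g$ | $0$ |
| 3 | $\mp x_1^3\partial_2^2g-6x_1\partial_2g\pm\partial_1(x_1^2g)$ | $-6g$ |

Table 1: The integrands for the network of section 2

Let $\varphi$ and $\Phi$ be the univariate standard normal density and distribution function. By (6),

$$p'(0+)=-\sqrt{2/\pi}\,\varphi(b),\qquad p''(0+)=\varphi'(b),\qquad p'''(0+)=-\sqrt{2/\pi}\,\big(2\varphi''(b)+3\varphi(b)\big).$$

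Direct expansion of $p(t)=\int\Phi(b-t|x_1-t|)\varphi(x_1)\,dx_1$ gives the same values. The term $3\varphi(b)$ comes from the point $(0,b)$, which is not a face of the half-plane $P(0)$.

## 5 Derivatives of face integrals

In view of Theorem 1 we allow several parameters. Let $Y=(-\epsilon,\epsilon)^d$, $Y_+=(0,\epsilon)^d$ and $\bar Y_+=[0,\epsilon)^d$. Let $\mathcal O$ be the ring of analytic functions on $Y$. Let $\mathcal R$ consist of the functions $y^{-\nu}f$ on $Y_+$, with $f\in\mathcal O$ and $\nu\in\mathbb N_0^d$. For vectors and matrices, membership is meant entrywise. A function is *monomial* if it equals $y^\nu e$, where $e\in\mathcal O$ has no zeros.

We use two facts repeatedly.

(A) *An element of $\mathcal R$ that is bounded near $0$ belongs to $\mathcal O$.* Write it as $y^{-\nu}f$ with $|\nu|$ minimal, and suppose that $\nu_l>0$. Boundedness forces $f$ to vanish on an open part of $Y\cap\{y_l=0\}$, hence on all of it. Then $f/y_l\in\mathcal O$, contrary to minimality.

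(B) *The square root of a nonnegative monomial function agrees on $Y_+$ with a monomial function.* Indeed, all exponents must be even.

A set $S\subseteq I$ is the label of a face exactly when the system $u_i=0$ for $i\in S$, $u_i>0$ for $i\notin S$ is solvable. By the Tarski–Seidenberg theorem, this is decided by the signs of finitely many polynomials in $U_1,\dots,U_m$. Let $\mathcal Q$ consist of these polynomials, for all $S$, and of the Gram determinants of all subfamilies of $(\mathbf a_i)$ and of $(U_i)$.

**Definition 2.** Data $U_i\in\mathcal O$ form a *monomial family* if for each $q\in\mathcal Q$ the function $q(U_1(y),\dots,U_m(y))$ is monomial or identically zero.

For $d=1$, all analytic data form a monomial family once $\epsilon$ is small. In a monomial family the signs of all $q\in\mathcal Q$ are constant on $Y_+$. So are the labels, dimensions and inclusions of the faces.

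For the rest of this section we fix a monomial family for which $P(y)$ has interior points on $Y_+$, and we assume $(T_k)$.

**Lemma 1.** *Let $F$ be a face.*

*(i) We have $\Pi_F\in\mathcal O$. If $F$ is a facet of $E$, then $n_{EF}\in\mathcal O$.*

*(ii) There is $M_F=y^{-\nu_F}$, $\nu_F\in\mathbb N_0^d$, such that $(1+\|z_F\|^2)^{1/2}/M_F$ extends to a positive function in $\mathcal O$. Moreover $z_F\in M_F\mathcal O$, and $M_E\in M_F\mathcal O$ whenever $E\supseteq F$.*

*(iii) Let $y_0\in\bar Y_+$ with $y_0^{\nu_F}\neq0$. Then $\pi_F$ is analytic near $y_0$, and $\pi_F(y_0,\cdot)$ projects onto a flat $L_F(y_0)$ of dimension $\dim F$. There is a polyhedron $F^{y_0}\subseteq L_F(y_0)$ such that, for almost every $x\in L_F(y_0)$,*

$$\mathbf 1_{P(y)}(\pi_F(y,x))\to\mathbf 1_{F^{y_0}}(x)\qquad(y\to y_0,\ y\in Y_+).$$

**Proof.** (i) Choose $B\subseteq I_F$ such that the $\mathbf a_i$, $i\in B$, are a basis of the normal space of $L_F$. One choice serves on all of $Y_+$. Let $A$ be the matrix with these rows and $b$ the vector of the corresponding $b_i$. Then

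$$\Pi_F=\mathrm{Id}-A^T(AA^T)^{-1}A,\qquad z_F=A^T(AA^T)^{-1}b.$$

Both lie in $\mathcal R$, since $\det AA^T$ is monomial. Projections are bounded, so $\Pi_F\in\mathcal O$ by (A).

For $i\in I_F\setminus I_E$ we have $n_{EF}=\Pi_E\mathbf a_i/\|\Pi_E\mathbf a_i\|$. The square of the denominator is a quotient of nonzero Gram determinants. By (B) this unit vector lies in $\mathcal R$, and by (A) it lies in $\mathcal O$.

(ii) We have

$$1+\|z_F\|^2=\frac{\det(AA^T+bb^T)}{\det AA^T},$$

and the numerator is the Gram determinant of $(U_i)_{i\in B}$. By (B), the square root equals $y^{-\nu_F}e$ with $\nu_F\in\mathbb Z^d$ and $0<e\in\mathcal O$. It is at least 1, so $\nu_F\ge0$. Now apply (A) to $z_F/M_F$ and to $M_E/M_F$. The latter is bounded near $0$ because $\|z_E\|\le\|z_F\|$.

(iii) The assertions on $\pi_F$ follow from (i) and (ii), since a limit of orthogonal projections of equal rank is an orthogonal projection of that rank. The coefficient vectors of the affine functions that vanish on $L_F(y)$ form the space

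$$W(y)=\{(\mathbf a,\langle\mathbf a,z_F(y)\rangle):\Pi_F(y)\mathbf a=0\}.$$

This space is continuous in $y$ at $y_0$. For $y\in Y_+$ it has the basis $(U_i)_{i\in B}$.

If $i\notin I_F$, then $U_i\notin W$ on $Y_+$. Let $\tilde U_i$ be the component of $U_i$ orthogonal to $W$, scaled to length one. As in (i), $\tilde U_i\in\mathcal O$. For $y\in Y_+$, the associated affine function $\tilde u_i$ is a positive multiple of $u_i$ on $L_F(y)$.

The unit vector $\tilde U_i(y_0)$ is orthogonal to $W(y_0)$. Hence $\tilde u_i(y_0,\cdot)$ does not vanish identically on $L_F(y_0)$, and its zeros there form a null set. Outside these null sets, the asserted convergence holds with

$$F^{y_0}=\{x\in L_F(y_0):\tilde u_i(y_0,x)\ge0\text{ for all }i\notin I_F\}.\qquad\square$$

For $y_0\in Y_+$ we have $F^{y_0}=F(y_0)$. For $d=1$, a face is finite exactly when $\nu_F=0$. For $y_0=0$, the set $F^{y_0}$ then agrees almost everywhere with the limit face of section 3.

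**Definition 3.** Let $F$ have codimension $j$, and let $1\le j\le r\le k$ or $j=r=0$. The class $\mathcal G(F,r)$ consists of the finite sums of terms

$$c(y)\,x^\beta\,\partial^\alpha g(x),\qquad|\alpha|\le r-j,\quad|\beta|\le|\alpha|+j,\quad c\in M_F^{\,r+j+|\alpha|-|\beta|}\,\mathcal O.\tag{9}$$

**Lemma 2.** *Let $G\in\mathcal G(F,r)$. Then $y\mapsto\int_{F(y)}G(y,\cdot)$ is continuous on $Y_+$ and extends continuously to $\bar Y_+$. Its value at $y_0$ is zero if $y_0^{\nu_F}=0$, and is $\int_{F^{y_0}}G(y_0,\cdot)$ otherwise.*

**Proof.** Constants are uniform for $y$ near $y_0$. By $(T_k)$, the function

$$\varepsilon(R)=\max_{|\alpha|<k}\ \sup_{\|x\|\ge R}(1+\|x\|)^{s+k+|\alpha|}|\partial^\alpha g(x)|$$

is finite and decreases to zero. On $L_F(y)$ we have $\|x\|\ge\|z_F\|$, hence $M_F\le C(1+\|x\|)$. Therefore (9) gives

$$|G(y,x)|\le CM_F^r\,\varepsilon(\|x\|)\,(1+\|x\|)^{-(s-j)-k}\qquad(x\in L_F(y)).$$

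The flat has dimension $s-j$. Summation over dyadic shells yields

$$\int_{L_F(y)\cap\{\|x\|\ge R\}}|G(y,\cdot)|\le CM_F^r\,\varepsilon(R)\,(1+R)^{-k}.\tag{10}$$

If $y_0^{\nu_F}=0$, then $\|z_F\|\to\infty$ as $y\to y_0$. With $R=\|z_F\|$, estimate (10) bounds the whole integral by $CM_F^{r-k}\varepsilon(\|z_F\|)$, which tends to zero.

Otherwise $M_F$ and the coefficients $c$ are analytic near $y_0$, and (10) makes the tails uniformly small. The map $\pi_F(y,\cdot)$ is an affine bijection from $L_F(y_0)$ onto $L_F(y)$ and tends to the identity. Use it as a substitution, and apply Lemma 1(iii) with dominated convergence on bounded sets.

Thus the stated limit exists at every point of $\bar Y_+$, which also implies that the extension is continuous. $\square$

**Lemma 3.** *Let $t$ be one of the coordinates $y_l$, and use the notation (4). Let $E$ be a proper face and $G\in\mathcal G(E,r)$ with $r<k$. Then, on $Y_+$,*

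$$\partial_t\int_EG=\int_E\mathcal D_EG+\sum_{F\text{ facet of }E}\int_Fv_{EF}\,G,\tag{11}$$

*with $\mathcal D_EG\in\mathcal G(E,r+1)$ and $v_{EF}G\in\mathcal G(F,r+1)$. The same holds for $E=P$, $G=g$, $r=0$, with the term $\mathcal D_EG$ omitted.*

**Proof.** We begin with the classes. If $M=y^{-\nu}$ and $\nu_l>0$, then $1/y_l\in M\mathcal O$. If $\nu_l=0$, then $\partial_tM=0$. In both cases $\partial_t(M^e\mathcal O)\subseteq M^{e+1}\mathcal O$ for integers $e\ge0$. This settles the term $\partial_tG$.

It also shows, with Lemma 1, that $w_F$ and $v_{EF}$ are affine in $x$, with constant part in $M_F^2\mathcal O$ and linear coefficients in $\mathcal O$.

Now consider the exponent allowed in (9). It grows by two if $r$ increases by one and an $x$-derivative is taken. It also grows by two if $r$ and $j$ both increase by one. Multiplication by the constant part uses these two units. Multiplication by the linear part raises $|\beta|$ by one and uses only one. The bounds on $|\alpha|$ and $|\beta|$ are preserved, and $M_E\in M_F\mathcal O$. This proves both memberships.

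To prove (11), fix a point of $Y_+$ and vary only $t$, starting from its value $t_0$. For a vertex $E$, (11) is the chain rule. Let $\dim E\ge1$, and first multiply $G$ by a smooth cutoff in $x$.

Parametrize $L_E(t)$ by $\pi_E(t,\cdot):L_E(t_0)\to L_E(t)$. The Jacobian is smooth, at most 1, and equal to 1 at $t_0$. Its derivative at $t_0$ therefore vanishes. Differentiating the integrand $G(t,\pi_E(t,x))$ produces the first term of (11).

For each facet $F$ of $E$, choose $i\in I_F\setminus I_E$ and put $q_F(t,x)=u_i(t,\pi_E(t,x))$ for $x\in\mathbb R^s$. Since the labels are constant, the preimage of $E(t)$ in $L_E(t_0)$ is given by the inequalities $q_F\ge0$. At $t_0$ their bounding hyperplanes are distinct. We have $\nabla_xq_F=-\Pi_E\mathbf a_i$ and $q_F(t,\pi_F(t,x))\equiv0$. Differentiating this identity at $x\in F(t_0)$ gives

$$\frac{\partial_tq_F}{\|\nabla_xq_F\|}=\frac{\langle\Pi_E\mathbf a_i,w_F\rangle}{\|\Pi_E\mathbf a_i\|}=v_{EF}.$$

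By Proposition 1 of the Appendix, the motion of the domain produces the sum in (11).

Finally take the cutoff $\eta(x/R)$, where $\eta$ has compact support and equals 1 on $\mathbb B$. Since $w_E$ is affine in $x$, the additional term $G\langle w_E,\nabla[\eta(x/R)]\rangle$ is bounded by $C|G|\mathbf 1_{\{\|x\|\ge R\}}$. By (10), the truncated integrals and their derivatives converge locally uniformly on $Y_+$ as $R\to\infty$. This proves (11). $\square$

## 6 The proof of the main theorem

**Lemma 4.** *For a monomial family and $g$ satisfying $(T_k)$, the function $p$ is of class $C^k$ on $Y_+$. Its partial derivatives of orders $0,\dots,k$ extend continuously to $\bar Y_+$.*

**Proof.** If $P(y)$ has no interior points, then $p=0$ on $Y_+$. Otherwise, by Lemma 3 and induction, each partial derivative of order $r\le k$ is a finite sum of integrals $\int_FG$ with $G\in\mathcal G(F,r)$. Lemma 2 applies to each of them. $\square$

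**Proof of the Main Theorem.** (i) The data form a monomial family with $d=1$, so Lemma 4 applies. If $P(t)$ has interior points, collecting the terms of (11) face by face gives exactly (5). Hence

$$p^{(r)}(t)=\sum_{1\le\operatorname{codim}F\le r}\int_{F(t)}G_{F,r}(t,\cdot)\qquad(0<t<\epsilon).$$

By Lemma 2, the faces that are not finite contribute zero in the limit, and the finite faces contribute the terms of (6).

(ii) Let $\hat p$ belong to the data $\hat U_i$. Proposition 2 shows that $p(t)-\hat p(t)=o(t^k)$ and that $\hat p(0+)=p(0)$. By (i), $\hat p$ is therefore of class $C^k$ on $[0,\epsilon)$. Taylor's theorem gives the claim.

(iii) By Proposition 3(i), all polyhedra involved lie in one ball for small $t$. Multiply $g$ by a smooth cutoff that equals 1 near this ball. The product satisfies $(T_k)$, and neither $p$ nor (6) changes. $\square$

**Proof of Theorem 1.** We use Hironaka's theorem [7] in the following form (see [1]). If $f\not\equiv0$ is real analytic near $\vartheta$, there is a proper analytic map $\sigma$ from a real analytic $d$-manifold onto a neighbourhood of $\vartheta$, such that every point of the manifold is the centre of a chart in which $f\circ\sigma$ is monomial.

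Work in a ball about $\vartheta$ on which no $U_i$ vanishes. There $p$ is continuous by Proposition 2. Let $f$ be the product of those functions $q(U_1,\dots,U_m)$, $q\in\mathcal Q$, that are not identically zero. The coordinates are prime in the ring of analytic germs, so every factor of a monomial germ is monomial. Thus the $U_i\circ\sigma$ form a monomial family on a small cube in each chart.

Shrink each cube so that its closure lies in the original one. Finitely many of the smaller open cubes cover the compact fibre $\sigma^{-1}(\vartheta)$. Since $\sigma$ is closed and onto, their images cover a neighbourhood of $\vartheta$. Split the closure of each into its $2^d$ orthants. After a reflection, Lemma 4 applies to each orthant. Rescaling the orthants to $[0,1]^d$ gives the maps $\sigma_l$. $\square$

## 7 The uniform second-order expansion

**Proof of Theorem 2.** Let $e_H$ be the signed distance from $H$, so that $P=\{e_H\le0,\ H\in\mathcal H\}$. Extend $h_H$ to $\mathbb R^s$ by making it constant in direction $n_H$. For small $\delta$, the new inequalities with $i\in I_H$ together say exactly that $e_H\le h_H$. On a fixed ball, the supremum norm and the Lipschitz constant of $h_H$ are $O(\delta)$.

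By Proposition 3, the set $\{e_H\le h_H,\ H\in\mathcal H\}$ lies within $O(\delta)$ of $P$. The inequalities whose hyperplanes miss $P$ hold there, so this set is $P'$. Choose $\rho=C_0\delta$ such that $P'\subseteq P+\rho\mathbb B$ and $|h_H|\le\rho$ on $P+\mathbb B$. With $\pi_F$ the projection onto the hyperplane of $F$, define

$$\chi(x)=\mathbf 1_{P'}(x)-\mathbf 1_P(x)-\sum_{F\text{ facet}}\mathbf 1_F(\pi_Fx)\big(\mathbf 1\{e_F(x)\le h_F(x)\}-\mathbf 1\{e_F(x)\le0\}\big).$$

The integral of $g$ against the term for $F$ is $\int_F\int_0^{h_F(x)}g(x+\gamma n_F)\,d\gamma$. By Taylor's theorem this is the facet term of (8), up to $o(\delta^2)$. It remains to evaluate $\int g\chi$.

*Step 1: the planar model.* Let $R$ be a ridge, and let $m_1,m_2\in N_R$ be the unit vectors pointing from $R$ into its two facets. For $z\in N_R$ put

$$\begin{aligned}\kappa_R(c,z)={}&\mathbf 1\{\langle n_H,z\rangle\le c_H\ \forall H\supseteq R\}-\mathbf 1\{\langle n_H,z\rangle\le0\ \forall H\supseteq R\}\\&-\sum_{l=1}^2\mathbf 1\{\langle m_l,z\rangle\ge0\}\big(\mathbf 1\{\langle n_l,z\rangle\le c_l\}-\mathbf 1\{\langle n_l,z\rangle\le0\}\big).\end{aligned}$$

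A unit vector lies inside the wedge spanned by $m_1,m_2$, lies outside it, or equals some $m_l$. In each case $\kappa_R(c,\cdot)$ vanishes on a neighbourhood of that vector for all small $c$. By compactness and homogeneity, $\kappa_R(c,z)=0$ for $\|z\|>C_1\max_H|c_H|$. We take $C_1$ at least as large as the constant $C_*\ge1$ of Proposition 3(ii).

We claim that $\int\kappa_R(c,z)\,dz=\omega_R(c)$. The hyperplanes other than those of the two facets subtract exactly the area of $Z_R(c)$, so we may omit them. Write $z=\gamma n_1+\lambda m_1$. The inequality $\langle n_2,z\rangle\le c_2$ then reads $\lambda\ge(\gamma\cos\psi-c_2)/\sin\psi$. Comparing this with $\lambda\ge0$, we see that the derivative of the integral in $c_1$ is $(c_2-c_1\cos\psi)/\sin\psi$. The symmetric formula holds for $c_2$, and the integral vanishes at $c=0$. This proves the claim.

*Step 2: away from the ridges.* Let $x$ have distance greater than $C_1\rho$ from all ridges. We show that $\chi(x)=0$. Outside $P+\rho\mathbb B$ all terms vanish. Inside, Proposition 3(ii) shows that the set $\{H:|e_H(x)|\le\rho\}$ is either empty or consists of the hyperplane of one facet $F$. All other $H$ have $e_H(x)<-\rho$. In the first case all differences in $\chi$ vanish. In the second case $\pi_Fx\in F$, and the terms cancel.

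*Step 3: near a ridge.* Let $X$ be the closed $C_*C_1\rho$-neighbourhood of the faces of codimension at least three. Its volume is $O(\delta^3)$.

Let $x\notin X$ be within $C_1\rho$ of a ridge $R$. By Proposition 3(ii), $e_H(x)<-C_1\rho$ for all $H\not\supseteq R$. In particular, $R$ is the only ridge within that distance. The nearest point $x'\in R$ lies in the relative interior of $R$, so $x=x'+z$ with $z\in N_R$. The hyperplanes $H\not\supseteq R$ affect no term of $\chi(x)$, and hence $\chi(x)=\kappa_R(h(x),z)$. Since $\chi$ and $\kappa_R$ are bounded,

$$\int g\chi=\sum_R\int_R\int_{\|z\|\le C_1\rho}g(x'+z)\,\kappa_R(h(x'+z),z)\,dz\,dx'+O(\delta^3).$$

Replacing $g(x'+z)$ by $g(x')$ costs $O(\delta^3)$. Moreover $h(x'+z)-h(x')=O(\delta^2)$. Replacing $h(x'+z)$ by $h(x')$ therefore changes $\kappa_R$ only on finitely many strips of width $O(\delta^2)$ and length $O(\delta)$, which again costs $O(\delta^3)$. Step 1 now gives (8). $\square$

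**Proof of the Corollary.** The $i$-th quotient in the definition of $h_H$ equals $tf_i+\frac12t^2k_i+o(t^2)$, uniformly on bounded sets. Hence $(h_H-tf_H)/t^2$ is bounded and converges pointwise to $k_H/2$. Insert this into (8), and use dominated convergence together with the continuity and homogeneity of $\omega_R$. $\square$

## 8 The role of the assumptions

**Uniformity fails at order three.** Scale the inequalities with $i\in I_H$ so that $\langle\mathbf a_i',n_H\rangle=\langle\mathbf a_i,n_H\rangle=1$. Then (8) has the form $p_0+p_1+p_2+o(\delta^2)$, with $p_r$ positively homogeneous of degree $r$ in the increment of the data. In general there is no such expansion with a term $p_3$ and remainder $o(\delta^3)$.

To see this, take a smooth $g$ that equals a positive constant near $[-1,0]^2$, and let

$$P(\vartheta)=\{-1\le x_1\le\vartheta_1,\ \ -1\le x_2\le0,\ \ \vartheta_2x_1+x_2\le\vartheta_3\}.$$

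For small positive $\vartheta_1,\vartheta_2,\vartheta_3$, its area is

$$1+\vartheta_1-\frac{(\vartheta_1\vartheta_2-\vartheta_3)_+^2}{2\vartheta_2}.$$

The last term vanishes near the origin on every ray in the open positive octant, which forces $p_2=p_3=0$ there. But at $\vartheta=(t,t,t^2/2)$ it equals $t^3/8$.

**The hypotheses of the Main Theorem.** The following examples have $s=1$.

- In $(T_k)$, $o$ cannot be replaced by $O$. Take $P(t)=\{tx\le1\}$ and a smooth density, vanishing for $x\le0$, with $\mathbb P\{\xi>x\}=x^{-k}(3+\sin\log x)$ for large $x$. Then $p(t)=1-t^k(3-\sin\log t)$ for small $t>0$.
- Continuity of $g^{(k-1)}$ cannot be replaced by essential boundedness. Take $P(t)=[-1,t]$ and a distribution on $[0,\infty)$ whose distribution function is $t^k(3+\sin\log t)$ for small $t>0$.
- The condition $U_i(0)\ne0$ cannot be dropped in (ii). For $U(t)=e^{-1/t}(1,\sin(1/t))$ and normal $\xi$, even $p(0+)$ does not exist.

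**Proof of Theorem 3.** If $K$ is a polytope, cut off $g$ outside a neighbourhood of $K$ and apply part (ii) of the Main Theorem.

Let $K$ not be a polytope, so that $s\ge2$. By a theorem of Klee [11], a convex body is a polytope if all its two-dimensional sections through a given interior point are polygons. Hence some such section has infinitely many extreme points. They accumulate from one side at a boundary point of the section.

The one-sided tangent line at that point misses the interior of $K$, so it lies in a supporting hyperplane. Choose affine coordinates as follows: the boundary point is $0$, the given interior point is the second basis vector $\mathbf e_2$, the tangent is the $x_1$-axis, and $K\subseteq\{x_2\ge0\}$. Orient the $x_1$-axis towards the accumulating extreme points. For small $x_1>0$, the boundary of the section is then the graph of a convex function $f$ with $f(x_1)>0$ and $f(x_1)=o(x_1)$. Put

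$$K_t=K\cap\{x_1\ge0,\ x_2\le t,\ |x_l|\le t\text{ for }l\ge3\}.$$

Since $K_0=\{0\}$, the diameter of $K_t$ tends to zero. Thus the volume of $K_t$ is $o(t^{s-1})$.

On the other hand, $K\supseteq\frac t2(\mathbf e_2+\gamma\mathbb B)$ for some fixed $\gamma\in(0,1)$. The section of this ball by $\{x_1=0\}$ lies in $K_t$, and so does the point $(f^{-1}(t),t,0,\dots,0)$. Their convex hull has volume $ct^{s-1}f^{-1}(t)$ with $c>0$, and $f^{-1}(t)/t\to\infty$.

As $g$ is continuous and positive, $\int_{K_t}g$ is $o(t^{s-1})$ but not $O(t^s)$. It therefore has no expansion of order $s$. $\square$

## 9 Adaptive routing and other extensions

If the flows are chosen after the demand is observed, as in [16, §7], the admissible demands form a projection

$$P(t)=\{x:\ A(t)x+B(t)z\le b(t)\text{ for some }z\}.$$

Let $A,B,b$ be analytic at $0$, and eliminate $z$ by the Fourier–Motzkin method. At each step the coefficients are analytic, so their signs are constant for small $t>0$. The new coefficients are polynomials in the old ones. Thus, for small $t>0$, $P(t)$ has the form (1) with analytic data.

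Under $(T_k)$, part (i) of the Main Theorem now gives a Taylor expansion of order $k$ about $p(0+)$, even if the rank of $B$ drops at $t=0$. Here $p(0+)$ may differ from $p(0)$, and the elimination may produce many inequalities.

Since degeneracy is allowed, densities with jumps along hyperplanes are also covered. Let $g=\sum_lg_l\mathbf 1_{Q_l}$ be a finite sum, where the $Q_l$ are polyhedra and each $g_l$ satisfies $(T_k)$. Append the inequalities of $Q_l$ to (1), apply the Main Theorem to $g_l$, and add the results. This includes uniform distributions on polytopes, normal distributions truncated to polyhedra, and independent exponential demands.

Finally, the expansion helps to estimate first derivatives from samples of $\xi$ alone. In the situation of part (ii), choose $\gamma_1,\dots,\gamma_k$ with $\sum_l\gamma_l\,l=1$ and $\sum_l\gamma_l\,l^r=0$ for $2\le r\le k$. The Richardson-type estimate

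$$\frac1h\sum_{l=1}^k\gamma_l\big(\mathbf 1_{P(lh)}(\xi)-\mathbf 1_{P(0)}(\xi)\big)$$

of $D_\tau p(\vartheta)$ has bias $o(h^{k-1})$. Its variance is $O(1/h)$ by Proposition 2. With $N$ independent replications and $h=N^{-1/(2k-1)}$, the root mean square error is $O(N^{-(k-1)/(2k-1)})$, also at degenerate parameters.

## Appendix

The first proposition is the classical case of (2) in which no hyperplanes coincide.

**Proposition 1.** *Let $q_l(t,\cdot)$ be finitely many affine functions on a Euclidean space, with coefficients differentiable in $t$. Suppose that the sets $H_l=\{q_l(0,\cdot)=0\}$ are distinct hyperplanes. Put $Q(t)=\{x:q_l(t,x)\ge0\text{ for all }l\}$. If $f$ is continuous with compact support, then at $t=0$*

$$\frac d{dt}\int_{Q(t)}f=\sum_l\int_{H_l}\mathbf 1_{Q(0)}\,f\,\frac{\partial_tq_l}{\|\nabla q_l\|}.$$

**Proof.** Move the inequalities one at a time. The $l$-th change is an integral, over $x\in H_l$, of integrals along normal segments. These have signed length $t\,\partial_tq_l(0,x)/\|\nabla q_l\|+o(t)$, uniformly on bounded sets. The integrand is $f$ times the indicator of the other inequalities. If $x$ lies on no other hyperplane, this indicator equals $\mathbf 1_{Q(0)}(x)$ on the whole segment for small $t$. Divide by $t$ and use dominated convergence. $\square$

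In the remaining propositions, $P$ and $P'$ have coefficients $U_i$ and $U_i'$, and $\delta=\max_i\|U_i'-U_i\|$.

**Proposition 2.** *Let $|g(x)|\le C(1+\|x\|)^{-s-1}$, and let all $U_i,U_i'$ be nonzero. Then*

$$\int_{P\triangle P'}|g|\le C'\sum_i\frac{\|U_i'-U_i\|}{\|U_i\|},$$

*where $C'$ depends only on $C$ and $s$.*

**Proof.** It suffices to treat one inequality. The map $x\mapsto(-x,1)/\sqrt{1+\|x\|^2}$ is a diffeomorphism onto an open hemisphere, with Jacobian $(1+\|x\|^2)^{-(s+1)/2}$. It sends $P\triangle P'$ into the symmetric difference of the hemispheres with poles in the directions $U$ and $U'$. The area of that set is proportional to the angle between $U$ and $U'$, which is at most $\pi\|U'-U\|/\|U\|$. $\square$

**Proposition 3.** *Let $P$ be nonempty and compact.*

*(i) All $P'$ with sufficiently small $\delta$ lie in one ball.*

*(ii) In the setting of Theorem 2, there is $C_*\ge1$ such that the following holds for small $\rho$. Let $S\subseteq\mathcal H$, and suppose that $e_H(x)\le\rho$ for all $H\in\mathcal H$ and $|e_H(x)|\le\rho$ for $H\in S$. Then $P\cap\bigcap_{H\in S}H$ is nonempty and has distance at most $C_*\rho$ from $x$.*

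**Proof.** (i) Otherwise there are $x_n\in P'_n$ with $\delta_n\to0$ and $\|x_n\|\to\infty$. A limit point $e$ of $x_n/\|x_n\|$ satisfies $\langle\mathbf a_i,e\rangle\le0$ for all $i$. Then $P$ contains a ray, which is impossible.

(ii) By Hoffman's theorem [8], the distance to the solution set of a solvable linear system is at most a constant times the largest violation. This gives the bound whenever the intersection is nonempty, in particular for $S=\emptyset$. If the intersection is empty, then $\max_{H\in S}|e_H|$ is bounded away from zero near the compact set $P$. So this case does not occur for small $\rho$. $\square$

## References

[1] Atiyah M. F. (1970). Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.* 23, 145–150.

[2] Baldoni V., Berline N., De Loera J. A., Köppe M., Vergne M. (2019). Three Ehrhart quasi-polynomials. *Algebraic Combinatorics* 2, 379–416.

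[3] Comte G., Lion J.-M., Rolin J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 884–888.

[4] Hantoute A., Henrion R., Pérez-Aros P. (2019). Subdifferential characterization of probability functions under Gaussian distribution. *Math. Program.* 174, 167–194.

[5] Henrion R., Möller A. (2012). A gradient formula for linear chance constraints under Gaussian distribution. *Math. Oper. Res.* 37, 475–488.

[6] Henrion R., Römisch W. (2010). Lipschitz and differentiability properties of quasi-concave and singular normal distribution functions. *Ann. Oper. Res.* 177, 115–125.

[7] Hironaka H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. *Ann. of Math.* 79, 109–326.

[8] Hoffman A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 263–265.

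[9] Jeroslow R. G. (1973). Asymptotic linear programming. *Oper. Res.* 21, 1128–1141.

[10] Kato T. (1966). *Perturbation Theory for Linear Operators.* Springer, Berlin.

[11] Klee V. (1959). Some characterizations of convex polyhedra. *Acta Math.* 102, 79–107.

[12] Koyama T. (2015). Holonomic gradient method for the probability content of a simplex region with a multivariate normal distribution. arXiv:1512.06564.

[13] Kryvonos L., Langharst D. (2021). Weighted Minkowski's existence theorem and projection bodies. arXiv:2111.10923.

[14] Kurdyka K., Paunescu L. (2008). Hyperbolic polynomials and multiparameter real-analytic perturbation theory. *Duke Math. J.* 141, 123–149.

[15] Marti K. (1996). Differentiation formulas for probability functions: the transformation method. *Math. Program.* 75, 201–220.

[16] Pflug G. Ch., Weisshaupt H. (2005). Probability gradient estimation by set-valued calculus and applications in network design. *SIAM J. Optim.* 15, 898–914.

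[17] Raik E. (1975). The differentiability in the parameter of the probability function and optimization via the stochastic pseudogradient method. *Izv. Akad. Nauk Est. SSR, Phys. Math.* 24, 3–6 (in Russian).

[18] Reddiger M., Poirier B. (2019). The differentiation lemma and the Reynolds transport theorem for submanifolds with corners. arXiv:1906.03330.

[19] Schneider R. (2014). *Convex Bodies: The Brunn–Minkowski Theory.* 2nd ed., Cambridge University Press.

[20] Uryasev S. (1994). Derivatives of probability functions and integrals over sets given by inequalities. *J. Comput. Appl. Math.* 56, 197–223.

[21] van Ackooij W., Chiu C., de Oliveira W., Pérez-Aros P. (2026). Lipschitz gradient guarantees for probability functions and a new algorithm for probability maximization. Preprint, Optimization Online.

[22] van Ackooij W., Henrion R. (2017). (Sub-)gradient formulae for probability functions of random inequality systems under Gaussian distribution. *SIAM/ASA J. Uncertain. Quantif.* 5, 63–87.

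[23] van Ackooij W., Malick J. (2017). Second-order differentiability of probability functions. *Optim. Lett.* 11, 179–194.

[24] van Ackooij W., Pérez-Aros P., Soto C. (2023). Probability functions generated by set-valued mappings: a study of first order information. arXiv:2304.09932.
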